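# Quickest Flows with Real Capacities: Deterministic $m^{1+o(1)}\log C$ Time for Integer Transit Times and $nm^{1+o(1)}$ Time in General

Claude

*Autonomous unpublished manuscript*

## Abstract

A quickest flow sends a given amount from a source $s$ to a sink $t$ in the least possible time. We give a deterministic algorithm for networks with $n$ nodes, $m$ arcs and arbitrary positive real capacities.

For integer transit times bounded by $C\ge2$, the algorithm runs in $m^{1+o(1)}\log C$ time. This improves the $O(nm\log(n^2/m)\log(nC))$ bound of Lin and Jaillet under the same assumptions. For nonnegative real transit times with $d$ distinct values, it runs in $m^{1+o(1)}\min\{n,d\}$ time. It is strongly polynomial, and the best published bound of that kind was $O(nm^2\log^2 n)$.

Time is counted in arithmetic operations. The output is the optimal horizon and a static flow whose temporal repetition is a quickest flow.

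## 1 Introduction

In a dynamic network, flow takes time to cross an arc, and the capacity limits the rate at which it enters. Ford and Fulkerson [8] showed that one min-cost flow computation finds the largest amount that can reach the sink by a given deadline. The quickest flow problem fixes the amount and asks for the earliest deadline.

Lin and Jaillet [10] merged the search for this deadline into the cost-scaling algorithm of Goldberg and Tarjan [9]. Their running time does not depend on the capacities and is linear in the bit length of the transit times, at a cost of about $nm$ per bit. Min-cost flow has since been solved in almost-linear time, but those algorithms need integer capacities and pay for their bit length.

We show that almost-linear time per bit is possible for arbitrary capacities. The same algorithm never needs more than about $n$ almost-linear steps, however long the transit times are.

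The algorithm exploits the stability of the optimal horizon and node potentials under small changes of the transit times. It guesses potentials, measures their error, and corrects them by solving flow problems with small integer costs. Each correction determines the flow on some arcs. We choose the guess so that it can be badly wrong only if many arcs are about to be determined.

**1.1 Related Work.** Burkard, Dlaska and Klinz [3] gave polynomial and strongly polynomial algorithms that solve min-cost flow problems repeatedly. Lin and Jaillet [10] obtained $O(nm\log(n^2/m)\log(nC))$ time for integer transit times and asked for a strongly polynomial version. Saho and Shigeno [14] supplied one, with running time $O(nm^2\log^2 n)$. We know of no better published strongly polynomial bound; see also [15].

For integer data, min-cost flow takes almost-linear time [5, 2] or near-linear expected time [18], up to factors polynomial in the bit length. With a search over the horizon, these algorithms already handle instances whose numbers are all polynomially bounded integers. We claim no gain on those instances. For real capacities, the best published bound we know even for maximum flow in general networks is $O(nm)$; see [7].

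We use several earlier ideas.

- Fixing arcs of large reduced cost is due to Tardos [17], and Lemma 2.2 is a proximity statement in the style of [6].
- Our guess uses the forests of Nagamochi and Ibaraki [11], with a count of weakly connected edges as in [1].
- Lemma 3.4 uses a variant of a lemma of Goemans reported in [13].
- Appendix C combines Orlin's scaling with contraction [12], the min-ratio cycle steps and multilevel rebuilding of [5], and the data structures of [4]. Contracting arcs that carry much flow also appears in the strong-components algorithm of [4].

**1.2 Our Results.** Arc $e$ has capacity $u_e>0$ and transit time $\tau_e\ge0$, the amount to send is $F>0$, and $t$ is reachable from $s$. By [10, Theorem 2.2], the optimal horizon is

$$T^*=\min\Big\{\frac{F+\tau\cdot x}{v}\ :\ x\text{ a feasible static }s\text{-}t\text{ flow of value }v>0\Big\},\tag{1.1}$$

and a temporally repeated flow of a minimizer is a quickest flow.

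**Theorem 1.1.** *A deterministic strongly polynomial algorithm computes $T^*$ and a minimizer of (1.1) in $nm^{1+o(1)}$ time, for real capacities and real transit times.*

*Suppose that there are $d$ real numbers such that every transit time is an integer combination of them, with coefficients of absolute value at most $C$, where $C\ge2$. Then the same algorithm runs in time*

$$m^{1+o(1)}\cdot\min\{n,\ d\log C\}.$$

*It does not need to know this representation.*

For integer transit times, take $d=1$. On networks without parallel arcs this improves [10] by a factor $n^{1-o(1)}$. For $d$ distinct transit times the bound is $m^{1+o(1)}d$. The general bound improves [14] by a factor $m^{1-o(1)}$.

**Organization:** Section 2 gives approximate optimality conditions. Section 3 describes and analyzes the algorithm, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Mathematical Models and Optimality Conditions

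### 2.1 Preliminaries

**Network:** The network is weakly connected, has no loops, and has $m\ge2$ arcs. Thus $n\le m+1$.

**Model of Computation:** Addition, subtraction, multiplication, division and comparison take unit time. We round only ratios of size $m^{O(1)}$, which takes $O(\log m)$ comparisons.

**Potentials and Reduced Costs:** Potentials $\pi\in\mathbb R^V$ are normalized by $\pi_s=0$. The reduced cost of $e=(i,j)$ is $c^\pi_e=\tau_e+\pi_i-\pi_j$. Every flow $x$ of value $v$ satisfies

$$\pi_tv-\tau\cdot x=-\sum_e c^\pi_ex_e.\tag{2.1}$$

**Spread:** The spread of a vector on a set of nodes is its maximum there minus its minimum there.

### 2.2 Formulations and Optimality Conditions

Let $\mu$ be an arc capacity that does not exceed the largest bottleneck of an $s$-$t$ path. The *band problem* for $\mu$ is (1.1) with the restriction $\mu\le v\le m\mu$.

**Lemma 2.1.** *Problem (1.1) reduces to $O(\log m)$ band problems and $O(m\log m)$ further work.*

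*Proof.* See Appendix A. □

Put $U=m\mu$. Attach a new source by an arc with transit time zero and bounds $[\mu,U]$. Lower all capacities above $U$ to $U$; this loses nothing, because acyclic flows suffice.

From now on, $s$, $n$ and $m$ refer to this network. Each arc has bounds $0\le l_e\le u_e\le U$, a feasible flow exists, and every feasible flow has value in $[U/m,U]$. Define

$$f(T)=\max_x\,(Tv-\tau\cdot x),\qquad g(\pi)=\sum_e\max\{-c^\pi_el_e,\,-c^\pi_eu_e\}.$$

By duality, $f(T)=\min\{g(\pi):\pi_t=T\}$. All slopes of $f$ lie in $[U/m,U]$. The optimal ratio of the band problem is the unique $T^\circ$ with $f(T^\circ)=F$, and the optimal flows are the maximizers at $T^\circ$. Let $\Pi$ be the set of potentials with $\pi_t=T^\circ$ and $g(\pi)=F$. Distances to $\Pi$ are measured in the maximum norm.

An arc is *active* if $l_e<u_e$. Let $H$ be the undirected graph of active arcs. If $s$ and $t$ lie in different components of $H$, we call them *separated*. In that case all feasible flows have the same value $v$, and adding $a$ to $\pi$ on the component of $t$ adds $av$ to $g$.

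**Lemma 2.2.** *Let $\tau'$ differ from $\tau$ only on active arcs, and by at most $h$. Let $g'$ be the corresponding function. Suppose that $\pi$ minimizes $g$ for its value of $\pi_t$. For every $T'$, some minimizer $\pi'$ of $g'$ subject to $\pi'_t=T'$ satisfies*

$$\|\pi'-\pi\|_\infty\le nh+|T'-\pi_t|.$$

*The same holds with $\tau$ and $\tau'$ exchanged.*

*Proof.* See Appendix A. □

A feasible flow is *$\theta$-complementary* to $\pi$ if $x_e=l_e$ whenever $c^\pi_e>\theta$, and $x_e=u_e$ whenever $c^\pi_e<-\theta$. Let $\theta(\pi)$ be the least $\theta\ge0$ for which such a flow exists. It is zero or one of the numbers $|c^\pi_e|$. Define

$$\operatorname{err}(\pi)=\theta(\pi)+|g(\pi)-F|/U.$$

**Lemma 2.3.**

*(a) If $\operatorname{err}(\pi)=0$, every $0$-complementary flow is optimal. In general,*

$$\operatorname{dist}(\pi,\Pi)\le2m^2\operatorname{err}(\pi),\qquad \operatorname{err}(\pi)\le(m+1)\theta(\pi)+|\pi_t-T^\circ|.$$

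*(b) Suppose that $s$ and $t$ are not separated, or that $g(\pi)=F$. Then for every $\pi^*\in\Pi$, the spread of $\pi-\pi^*$ on some component of $H$ is at least $\operatorname{err}(\pi)/(2m)$.*

*Proof.* See Appendix A. □

**Lemma 2.4.** *Let $\operatorname{dist}(y,\Pi)\le\epsilon$. Set $u_e:=l_e$ where $c^y_e>2\epsilon$, and $l_e:=u_e$ where $c^y_e<-2\epsilon$. This changes neither $T^\circ$ nor the set of optimal flows.*

*Proof.* On these arcs, $c^{\pi^*}_e$ has the same strict sign as $c^y_e$ for a nearest $\pi^*\in\Pi$. By complementary slackness, every optimal flow satisfies the new bounds. □

## 3 Arc-Fixing Algorithm

The algorithm calls the following subroutine. We know of no published version for real capacities, so we prove it in Appendix C.

**Theorem 3.1.** *Consider a min-cost flow problem with $O(m)$ nodes and arcs, real supplies and bounds, and integer costs of absolute value $m^{O(1)}$. Upper bounds may be infinite. If an optimum exists, a deterministic strongly polynomial algorithm finds an optimal flow and optimal potentials in $m^{1+o(1)}$ time.*

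Put $J=\lceil\log_2m\rceil$ and $\Lambda=(4n)^{J(J+1)}$. Algorithm 1 solves a band problem. We call each pass through its outer loop a *round*.

**Algorithm 1: Arc Fixing**

Repeat:

1. Set $\pi:=\text{Estimate}(H)$, translated so that $\pi_s=0$. If $s$ and $t$ are separated, translate the component of $t$ so that $g(\pi)=F$.
2. Compute $\theta(\pi)$, a $\theta(\pi)$-complementary flow $x$, and $\operatorname{err}(\pi)$. If $\operatorname{err}(\pi)=0$, return $x$.
3. Set $y:=\pi$, $R:=2m^2\operatorname{err}(\pi)$ and $\epsilon:=\operatorname{err}(\pi)/(100m^2\Lambda)$.
4. While $R>\epsilon$, set $y:=\text{Halve}(y,R)$ and $R:=R/2$.
5. Fix arcs as in Lemma 2.4.

**Algorithm 2: Halve$(\pi,R)$**

1. Set $h:=R/(4m^2)$. Define $\tau'$ by rounding $c^\pi_e$ to a multiple of $h$ on every active arc with $|c^\pi_e|\le10R$.
2. For $T\in\pi_t+h\mathbb Z$ with $|T-\pi_t|\le2R$, let $y(T)$ denote a minimizer of $g'$ subject to $y_t=T$ and $\|y-\pi\|_\infty\le5R$.
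3. By binary search, find $T$ with $g'(y(T))\le F<g'(y(T+h))$. Return $y(T)$.

The procedure Estimate keeps partitions $Q_0,\dots,Q_J$ of the nodes from one call to the next. The partition $Q_J$ consists of singletons, and each of the others starts with one class. Within a call, nodes are merged into *clusters*. Potentials inside a cluster change only by a common translation.

**Algorithm 3: Estimate$(H)$**

Make every node a cluster with potential zero. For $a=J-1,\dots,0$, put $k=2^a$ and process each class of $Q_a$. While the class contains more than one cluster, consider the multigraph formed by its clusters and the arcs of $H$ between them.

1. If some cluster has degree at most $4(k-1)$, split it off as a new class of $Q_a$.
2. Otherwise perform a *stage*:
   - Compute forests $E_1,\dots,E_k$, each maximal among the arcs not used by the earlier ones.
   - For each $E_i$, compute translations of the clusters that make its reduced costs zero.
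   - Choose a base cluster in each component of $E_k$. Translate every other cluster in that component by the lower median of its $k$ translations relative to the base.
   - Merge each component of $E_k$ into one cluster.

Return the potentials.

The analysis has four parts:

1. Lemma 3.1 shows that Halve halves the error bound.
2. Lemma 3.2 shows that Estimate cannot be badly wrong often.
3. Lemma 3.3 bounds the number of rounds in terms of $n$.
4. Lemma 3.4 bounds it in terms of $d$ and $C$.

**Lemma 3.1.** *If $\operatorname{dist}(\pi,\Pi)\le R$, then Halve returns $y$ with $\operatorname{dist}(y,\Pi)\le R/2$. It makes $O(\log m)$ calls to Theorem 3.1.*

*Proof.* See Appendix B. □

**Lemma 3.2.** *Suppose that $H$ only loses arcs between calls. Each call to Estimate takes $O(m\log^2m)$ time, and its output $\pi$ has the following properties.*

*(a) If $|c^y_e|\le\eta$ on all arcs of $H$, then $\pi-y$ has spread at most $\Lambda\eta$ on every component.*

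*(b) Say that a call is productive if, for some $y$ and $\eta\ge0$, the spread of $\pi-y$ on some component exceeds $\Lambda\eta$ and all arcs with $|c^y_e|>\eta$ leave $H$ before the next call. At most $16nJ$ calls are productive.*

*Proof.* See Appendix B. □

**Correctness:** By Lemmas 2.3(a) and 3.1, Step 4 ends with $\operatorname{dist}(y,\Pi)\le\epsilon$. Step 5 therefore preserves the optimal flows, and any flow returned in Step 2 is optimal. The next lemma gives termination.

**Lemma 3.3.** *Algorithm 1 has at most $16nJ+1$ rounds.*

*Proof.* Consider a round that reaches Step 5, and take $\pi^*\in\Pi$ within $\epsilon$ of $y$. By Lemma 2.3(b), the spread of $\pi-y$ on some component is at least

$$\operatorname{err}(\pi)/(2m)-2\epsilon>2\Lambda\epsilon.$$

The call to Estimate is therefore productive with $\eta=2\epsilon$. □

**Time complexity:**

**Lemma 3.4.** *Under the second hypothesis of Theorem 1.1, Algorithm 1 has $O(d\log(dnC))$ rounds.*

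*Proof.* See Appendix B. □

*Proof of Theorem 1.1.* Step 2 finds $\theta(\pi)$ by binary search among the numbers $|c^\pi_e|$. Each test is a feasibility problem, which Theorem 3.1 decides after we add artificial arcs of unit cost. Step 4 calls Halve $O(\log(m\Lambda))=O(\log^3m)$ times. A round thus makes $O(\log^4m)$ subroutine calls and takes $m^{1+o(1)}$ time.

Lemmas 2.1, 3.3 and 3.4 now give the stated bounds. Lemma 3.4 is needed only for $d\le n$.

Each round starts afresh from the transit times and the current bounds, and every bound is an input capacity, zero or $U$. Hence, on rational input, all numbers have polynomial size. □

## 4 Conclusions and Future Research

For integer transit times, a quickest flow can be found in almost-linear time per bit of those times, whatever the capacities. For real transit times, $O(n\log^6m)$ flow computations with small integer costs suffice. This reduction does not use the data structures of Appendix C. With the cost-scaling algorithm of [9] as its subroutine, it gives a combinatorial strongly polynomial algorithm that runs in $n^2m\log^{O(1)}m$ time.

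We do not know how to go polynomially below $nm$ for general real inputs. It would also be useful to replace the factor $m^{o(1)}$ by a polylogarithm, and to treat several sources and sinks.

## A Proofs for Section 2

*Proof of Lemma 2.1.* Let $\psi(v)$ be the least ratio among flows of value $v$, and let $Z$ be the set of its minimizers. A convex combination of two flows has a ratio between their ratios, strictly so if these differ. Hence $Z$ is an interval, and $\psi$ is strictly decreasing to its left and strictly increasing to its right.

Some band meets $Z$. To see this, decompose an acyclic optimal flow of value $v$ into at most $m$ paths. Each path has length at most $T^*$, since otherwise removing it would improve the ratio. Let $\mu$ be the largest bottleneck capacity among these paths. Then $v\le m\mu$. If $v<\mu$, add $\mu-v$ units along the path attaining $\mu$. The result is feasible, because no arc carried more than $v$, and it is still optimal.

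Now use binary search on the eligible capacities and keep the best flow found. If the band solution has value $\mu$, continue with smaller capacities; otherwise continue with larger ones. Whenever the current band misses $Z$, strict monotonicity shows that this rule retains every band meeting $Z$. □

*Proof of Lemma 2.2.* Choose the minimizer $\pi'$ nearest to $\pi$ in the $\ell_1$ norm, and put $w=\pi'-\pi$. Suppose that $\max w>nh+|T'-\pi_t|$. Then some set $S$ avoids $s$ and $t$, has $w>0$ on it, and satisfies $w_j-w_i>h$ for all $j\in S$, $i\notin S$.

Raise $\pi$ and lower $\pi'$ on $S$ by the same small amount. On each active arc crossing $S$, the two reduced costs move toward each other by equal amounts. By convexity, the sum of their terms does not increase. The terms of inactive arcs are linear, so their changes cancel.

Since $g(\pi)$ cannot decrease, $g'(\pi')$ does not increase. This contradicts the choice of $\pi'$. The bound on $\min w$ is symmetric. □

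*Proof of Lemma 2.3.* If $x$ is $\theta$-complementary to $\pi$, then (2.1) gives

$$g(\pi)-mU\theta\le\pi_tv-\tau\cdot x\le f(\pi_t)\le g(\pi).\tag{A.1}$$

(a) When $\operatorname{err}(\pi)=0$, this shows that $x$ attains $f(\pi_t)=F$. In general, put $\theta=\theta(\pi)$. By (A.1), $|f(\pi_t)-F|\le mU\operatorname{err}(\pi)$, so $|\pi_t-T^\circ|\le m^2\operatorname{err}(\pi)$.

Change $\tau$ so that every active reduced cost in $[-\theta,\theta]$ becomes zero. Then $\pi$ is a minimizer for the changed times. Lemma 2.2 gives

$$\operatorname{dist}(\pi,\Pi)\le n\theta+m^2\operatorname{err}(\pi)\le2m^2\operatorname{err}(\pi).$$

The other inequality follows from $|g(\pi)-F|\le mU\theta+U|\pi_t-T^\circ|$.

(b) Let $\sigma$ be the largest spread. An optimal flow is $0$-complementary to $\pi^*$, and hence $\sigma$-complementary to $\pi$. Thus $\theta(\pi)\le\sigma$, which settles the case $g(\pi)=F$. If $s$ and $t$ are not separated, then $|\pi_t-T^\circ|\le\sigma$, and (a) gives $\operatorname{err}(\pi)\le(m+2)\sigma\le2m\sigma$. □

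## B Proofs for Section 3

*Proof of Lemma 3.1.* Let $f'$ be the value function for $\tau'$. We have $|f'-f|\le mUh$. Hence the root of $f'=F$ lies within $m^2h=R/4$ of $T^\circ$, and so inside the search range.

Take $\pi^*\in\Pi$ within $R$ of $\pi$. For each $T$ in the range, Lemma 2.2 gives a minimizer of $g'$ within $nh+3R$ of $\pi^*$, and so within $5R$ of $\pi$. The box constraint is therefore harmless, and $g'(y(T))=f'(T)$.

The search returns $T$ with $|T-T^\circ|\le(m^2+1)h$. Lemma 2.2 gives

$$\operatorname{dist}(y(T),\Pi)\le(n+m^2+1)h\le R/2.$$

It remains to compute $y(T)$. Inside the box, the term of an arc that is inactive or has $|c^\pi_e|>10R$ is linear. Replacing its reduced cost by $0$ or $\pm10R$, respectively, changes $g'$ by a constant. In the variables $(y-\pi)/h$, we obtain the dual of a min-cost flow problem with integer costs $O(m^2)$. The box and the equation $y_t=T$ correspond to uncapacitated arcs. Theorem 3.1 applies. □

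*Proof of Lemma 3.2.* By induction, $Q_{a+1}$ refines $Q_a$, and the clusters at the start of level $a$ are the classes of $Q_{a+1}$. Classes of $Q_0$ are split only along empty cuts. Hence every component of $H$ ends inside one cluster.

Consider a stage with $N$ clusters and $M$ arcs. The degree condition gives $M>2(k-1)N$. By maximality, each component of $E_k$ is connected in every $E_i$, so the relative translations are defined. After merging, only arcs of $E_1,\dots,E_{k-1}$ can join different clusters, and there are fewer than $M/2$ of them. Thus a class goes through at most $J+1$ stages per level.

The forests take linear time [11]. So do the translations and medians, since $k|E_k|\le M$, and the removal of low-degree clusters between two stages. This gives the time bound.

Fix $y$ and $\eta$. Call an arc *bad* if $|c^y_e|>\eta$. Call a stage *spoiled* if at least $k/2$ of its forests contain a bad arc.

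Suppose that $\pi-y$ has spread at most $\sigma\ge\eta$ on each cluster before an unspoiled stage. Use the translations of a forest without bad arcs. Following its paths shows that the values of $\pi-y$ on a cluster and on its base differ by at most $n\sigma+n\eta\le2n\sigma$. The translations with this property form an interval. It contains more than half of the $k$ candidates, and therefore their median. The merged clusters thus have spread at most $4n\sigma$.

If no stage is spoiled, all final spreads are at most $\Lambda\eta$. This proves (a).

A productive call must have a spoiled stage, say at level $a$. At least $k/2$ arcs crossing $Q_{a+1}$ then leave $H$. Over the whole run, at most $8kn$ arcs cross $Q_{a+1}$ while in $H$. For $a+1<J$, there are fewer than $n$ splits, and each cuts fewer than $8k$ arcs. For $a+1=J$, we have $m\le2k$. Each level therefore accounts for at most $16n$ productive calls. □

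*Proof of Lemma 3.4.* Let $\kappa$ be the largest absolute signed length of a cycle in $H$, or zero if there is no cycle. It never increases.

Potentials that make a spanning forest tight have all active reduced costs at most $\kappa$ in absolute value. By Lemma 3.2(a), $|c^\pi_e|\le2\Lambda\kappa$ on $H$. In particular, $\theta(\pi)\le2\Lambda\kappa$.

Consider a nonfinal round other than the one in which $s$ and $t$ become separated. If they are already separated, then $\operatorname{err}(\pi)=\theta(\pi)$. Otherwise a path of surviving arcs joins them, which gives

$$|\pi_t-T^\circ|\le n(2\Lambda\kappa+2\epsilon)+\epsilon.$$

Lemma 2.3(a) then yields $\operatorname{err}(\pi)\le6m\Lambda\kappa+\operatorname{err}(\pi)/2$. In both cases $0<\operatorname{err}(\pi)\le12m\Lambda\kappa$. Surviving arcs have $|c^y_e|\le2\epsilon$, so the next value of $\kappa$ is at most $2n\epsilon\le\kappa/2$.

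If there are $q$ such rounds, we obtain $q$ positive numbers, each at most half its predecessor. Their $2^q$ subset sums are distinct. Each sum is an integer combination of the $d$ given reals, with coefficients at most $qnC$ in absolute value. Hence $2^q\le(2qnC+1)^d$, and $q=O(d\log(dnC))$. □

## C Proof of Theorem 3.1

The notation of this appendix is independent of the preceding sections. We follow an approximate central path while the supplies grow, and we contract arcs whose flow becomes large. This estimates the size of the optimal flow on every arc. A second pass computes the flow itself.

### C.1 Setup and tools

We apply four standard transformations:

1. Shift the lower bounds to zero.
2. Replace each capacitated arc by a demand node and two uncapacitated arcs.
3. Join a root $o$ to every node in both directions, by arcs too expensive for an optimal flow.
4. Replace each node by a directed cycle of zero-cost arcs.

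We obtain a simple, strongly connected graph of maximum degree three. After increasing $m$ by a constant factor, it has at most $m$ nodes and arcs, and we may assume that $m$ is large. The problem and its dual are

$$\min\{c\cdot z:z\ge0,\ \operatorname{div}z=b\},\qquad\max\{b\cdot y:c^y\ge0,\ y_o=0\}.$$

Here $\operatorname{div}$ is inflow minus outflow, and $c^y_{(i,j)}=c_{(i,j)}+y_i-y_j$. Some $D=m^{O(1)}$ bounds all $|c_e|$, and all $|y_i|$ for feasible $y$. For every $b$ with zero sum, both problems have optima, and the dual has an integral one.

We use dynamic trees [16] and three deterministic results. All lengths and gradients below are polynomially bounded, and $\gamma=m^{o(1)}$.

**(T1)** [2]. A min-cost flow problem with $k\le m^{1+o(1)}$ arcs and integer data of size $m^{O(1)}$ can be solved in $km^{o(1)}$ time, with an integral optimal flow.

**(T2)** [4, Theorem 4.1]. Fix a radius $R$. Under edge insertions and deletions in a constant-degree graph, one can explicitly maintain a forest with these properties:

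- Its nodes are copies of graph nodes, at most $\gamma$ per node, and some copies are marked.
- Each forest edge is a copy of a graph edge, or has length zero and joins two copies of one node.
- For each ball of radius $R/\gamma$, one tree contains marked copies of all its nodes.
- Marked copies in one tree are within distance $\gamma R$ of each other.

Initialization takes $\gamma m$ time. An update takes amortized time $\gamma$ and causes $\gamma$ amortized changes.

**(T3)** [4, Section 3]. Under changes to single lengths $\ell_e$ and gradients $g_e$, one can maintain a cycle whose ratio $g\cdot\Delta/\|\ell\Delta\|_1$ is within a factor $\gamma$ of the minimum over circulations. One can add a multiple of this cycle to an implicitly stored flow and read the stored flow on an arc. The structure reports every arc whose length-weighted flow has changed by $\varepsilon$ since it was last read or reported. Initialization takes $\gamma m$ time. Each operation takes amortized time $\gamma$, provided that each addition has $\|\ell\Delta\|_1\le\varepsilon$.

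We run (T2) at $O(\log m)$ radii and enlarge $\gamma$. Every arc then has at most $\gamma$ copies. Any two nodes $i,j$ have marked copies in a tree whose marked copies are all within $\gamma\operatorname{dist}_\ell(i,j)$ of each other.

**Routing a sparse demand.** Let $r$ be a demand vector whose entries are polynomially bounded multiples of a common unit. In each tree, join one marked copy of a node of $\operatorname{supp}r$ to the other such copies, using tree distances as lengths. This gives a graph on $\operatorname{supp}r$ that preserves distances within a factor $2\gamma$. Apply (T1) to it.

In $|\operatorname{supp}r|\,m^{o(1)}$ time, we obtain forest paths with rates that route $r$. Their *cost*, the sum of rate times length, is at most $2\gamma$ times the cost of the cheapest undirected routing.

**Parameters.** For a sufficiently small absolute constant $a>0$, put

$$L=\big\lceil\sqrt{\log m/\log\gamma}\,\big\rceil,\quad B=(1+2\gamma)^{L+1},\quad\rho=\frac a{\gamma B},\quad\varepsilon=\frac{a\rho}\gamma,$$

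$$X=m^3,\quad\lambda=m^{-6},\quad\xi=\frac1{Dm^3},\quad\delta=\frac\xi{m^3}.$$

Let $K=m^{O(1/L)}$ be an integer such that $K^L$ exceeds a sufficiently large fixed power of $m$. Then $B$, $K$, $1/\rho$ and $1/\varepsilon$ are all $m^{o(1)}$. Constants in $O(\cdot)$ do not depend on $a$. Lengths and step sizes are rounded to $O(\log m)$ bits, which changes them by a factor $1\pm O(\varepsilon)$.

### C.2 The first pass

We maintain a parameter $p$, an implicit flow $x$, and a growing set of *free* arcs. The components of the free arcs are called *groups*. Flow on a free arc may have either sign.

A free arc has length $\ell_e=\lambda$ and gradient $g_e=c_e$. Any other arc has a reference value $\bar x_e\in[\xi,X)$, with $\ell_e=1/\bar x_e$ and $g_e=c_e-\ell_e$. It also has a recorded value $\tilde x_e$, to which the changes reported by (T3) are added. Initially $p=0$, no arc is free, and $x_e=\bar x_e=\tilde x_e=\xi$.

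**Layers.** A *layer* consists of forest paths with rates and an interval $I$ of an internal clock. While the clock is in $I$, flow moves along the paths at these rates.

To *register* a layer, we use path operations to add three quantities to each forest edge on its paths:

- the signed rate, stored separately for each open layer, with a time stamp so that closed layers are ignored;
- the signed planned amount, which is $|I|$ times the rate;
- the *load*, which is $\ell_e$ times the absolute planned amount.

To *settle* a forest edge, we compute the flow that has actually moved on it. This is the planned amount minus what the open layers have yet to send. We add it to $\tilde x_e$, cancel the open layers' rates on this edge, write the cancelled rates to a log, and reset the edge's counters.

An edge is settled before (T2) deletes it. To *check loads* means to settle every edge whose load exceeds $\varepsilon/\gamma$.

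**Updates.** Whenever a non-free arc has $|\tilde x_e-\bar x_e|>\varepsilon\bar x_e$, we *update* it. Settle all its copies and read (T3), so that $x_e$ is known exactly. If $x_e<\xi$, *raise* it to $\xi$. Set $\bar x_e=\tilde x_e=x_e$, and free the arc if $x_e\ge X$. Pass the new length and gradient to (T2) and (T3).

**Recentering.** While the cycle of (T3) has ratio at most $-\rho/\gamma$, add a multiple of it with $\|\ell\Delta\|_1=\varepsilon$. A state in which this loop has stopped is *central*.

**Phases.** While some group $S$ has $b(S)\ne0$, perform the following phase.

1. Call a group $S\not\ni o$ *live* if $p|b(S)|\ge\delta$. If no group is live, increase $p$ until one is. We call this a *jump*.
2. For each live group, round $pb(S)$ toward zero to a multiple of $\delta$ and place it on one node of the group. Balance the total at $o$. Call this demand vector $\beta$.
3. Run Advance$([0,1])$, during which $p$ doubles linearly with the clock. Then recenter.

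**Algorithm 4: Advance$(I)$**

1. Recenter.
2. Let $r$ be $\beta$ minus the divergence of the uncancelled rates of the open layers.
3. Route $r$ and register the result as a layer on $I$. Let $\chi$ be its cost.
4. If $|I|\chi\le\varepsilon/\gamma$, move the clock to the end of $I$ and then check loads. Such a call is a *leaf*. Otherwise check loads, and call Advance on the $K$ equal parts of $I$ in order.
5. Close the layer.

The clock moves only in leaves. There the state starts central, and $\operatorname{div}x$ changes at rate exactly $\beta$. Every load is at most $2\varepsilon/\gamma$ while flow moves. Hence $x_e=(1\pm O(\varepsilon))\bar x_e$ holds for all non-free arcs at all times.

### C.3 Analysis of the first pass

Fix an integral dual optimum $y^*$, and put $c^*=c^{y^*}$. Call an initial part of the run *regular* if it has at most $m^2$ phases and $m^2$ updates, and every arc freed in it has $c^*_e=0$. We analyze a regular part and then show that the whole run is regular.

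Consider an earlier state $(x,p)$ and a later state $(x',p')$. Let $w$ be constant on the later groups, with $\|w\|_\infty\le2D$. Then

$$w\cdot(\operatorname{div}x'-\operatorname{div}x)=(p'-p)\,w\cdot b\pm E,\tag{C.1}$$

where the errors $E$ of disjoint periods sum to at most $1$. Indeed, each phase or jump causes an $\ell_1$ error of at most $2m\delta$ in the group sums, and each raise causes at most $2\xi$. Counting the initial values as raises, we may also take $(x,p)=(0,0)$.

Apply (C.1) to the indicator of a group. It gives $p|b(S)|\le3mX$, so each group is live in $O(\log m)$ phases. Fewer than $2m$ groups ever exist. The number of phases and the total support of all vectors $\beta$ are therefore $O(m\log m)$. Also $\|\beta\|_1\le6m^2X$.

**Lemma C.1.** *Every central state has a feasible $y$ with $c^y_e=0$ on free arcs and $c^y_e=(1\pm O(\rho))/x_e$ on the others.*

*Proof.* No circulation has ratio below $-\rho$. By duality, some $y$ satisfies $|g_e+y_i-y_j|\le\rho\ell_e$ on all arcs $e=(i,j)$. Correct $y$ so that a spanning forest of the free arcs is tight. This changes reduced costs by at most $2m\rho\lambda\le\rho/X$. All free arcs are now tight, because they are all tight at $y^*$. □

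For a central state, let $W=b\cdot(y^*-y)\ge0$. Every optimal flow $z$ satisfies $W=\sum_ez_ec^y_e$.

**Lemma C.2.** *In a central state of a phase that started at $p$, the demand $\beta$ has an undirected routing of cost $O(pW+1)$.*

*Proof.* Take an optimal $z$ and put $pz_e$ on every non-free arc. This costs at most $2pW$, and the amounts sum to at most $2pWX$.

The remaining demand has two parts. One has norm at most $3m\delta$, and routing it along arbitrary paths costs at most $3m^2\delta/\xi\le1$. The other sums to zero on each group and has norm $O(m^2X+pWX)$. Route it on free arcs, at a cost of at most $m\lambda$ per unit. □

Define the potential

$$\Phi=\sum_{e\text{ not free}}\Big(c^*_ex_e+\ln\frac{2X}{x_e}\Big).$$

Its terms are nonnegative, and initially $\Phi=O(m\log m)$.

Let $P$ be the sum of $|I|\chi$ over all calls. Let $Z$ be the number of cycle steps, and put $M=P+\varepsilon Z$. Summed over the non-free arcs, the total variation of $\ln x_e$ is $O(M)$. This includes raises, which only undo a preceding decrease. There are $O(M/\varepsilon)$ updates.

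**Lemma C.3.** *Let the later of two states be central, with gap $W'$. Let $V$ be the total variation of $\ln x_e$ on non-free arcs between the two states. Then*

$$\Phi-\Phi'\ge(p'-p)W'-O(\rho)V-E.$$

*Proof.* Take $y$ from Lemma C.1 for the later state. Equation (C.1) with $w=y^*-y$ gives

$$c^*\cdot(x-x')=c^y\cdot(x-x')+(p'-p)W'\pm E.\tag{C.2}$$

Arcs that are free in the later state contribute zero to both inner products, and a nonnegative amount to $\Phi-\Phi'$. For every other arc, write $c^y_e=(1+\rho_e)/x'_e$ and $x_e/x'_e=e^q$. Its contribution is

$$(1+\rho_e)(e^q-1)-q\ge\rho_eq\ge-O(\rho)|q|.\qquad\square$$

**Lemma C.4.** *The whole run is regular and takes $m^{1+o(1)}$ time.*

*Proof.* **Cost of a layer.** The uncancelled rates of an open layer lie on arcs whose lengths have not changed since it was registered. Subtract these rates from the routing of Lemma C.2. The result routes $r$, so

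$$\chi\le2\gamma\Big(O(pW+1)+\sum_{\text{ancestors}}\chi\Big).\tag{C.3}$$

Here $p$ is the parameter at the start of the phase, and $W$ refers to Step 1 of the call.

The demand $\beta$ also always has a routing of cost $m^{O(1)}$. The same recurrence therefore gives $\chi\le Bm^{O(1)}$ at depths up to $L$. By the choice of $K$, every call at depth $L$ is a leaf. All rates are consequently polynomially bounded multiples of $\delta$.

**Total cost of the layers.** Fix a depth, and consider the central states after Step 1 of its calls. Between one such state and the next, the parameter grows by at least $p|I|/2$, where $p$ and $I$ belong to the later call. The factor two allows for a change of phase. For the first call, compare with the initial state. Summing Lemma C.3 gives

$$\sum_{\text{calls at this depth}}|I|(pW+1)=O(m\log m+\rho M).$$

Multiply (C.3) by $|I|$ and sum. The intervals of children partition their parent's interval, so induction on the depth gives

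$$P=O(B)\,(m\log m+\rho M).\tag{C.4}$$

**Number of cycle steps.** A cycle step changes $\Phi$ by at most

$$g\cdot\Delta+O(\varepsilon)\|\ell\Delta\|_1\le-\frac{\rho\varepsilon}{2\gamma}.$$

Freeing an arc does not increase $\Phi$. Neither does a raise, because $c^*_e\le3D\le1/\xi$.

For a leaf, use the identity (C.2) with the vector $y$ of its initial central state. No arc is freed while the clock moves, so the identity applies. Since $W\ge0$ and relative changes are $O(\varepsilon)$, the leaf increases $\Phi$ by at most $O(\rho)\|\ell(x'-x)\|_1+E$. These norms sum to at most $P$. It follows that

$$\Phi=O(m\log m+\rho P),\qquad\varepsilon Z=O(\gamma/\rho)\,(m\log m+\rho P).$$

Substituting into (C.4) yields

$$P=O(B\gamma m\log m)+O(B\gamma\rho)P.$$

Since $B\gamma\rho=a$, the last term can be absorbed. Thus $P$, $Z$, $\Phi$ and the number of updates are all $m^{1+o(1)}$.

**Regularity.** The limits of $m^2$ are never reached. When the next arc is freed, $c^*_eX\le\Phi<X$. Since $c^*_e$ is a nonnegative integer, it is zero. The run therefore remains regular.

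**Time.** There are at most $\gamma P/\varepsilon$ calls that are not leaves, and at most that many settlements caused by loads. All other settlements are charged to updates and forest changes. The numbers of calls and log entries are thus $m^{1+o(1)}$.

Immediately after a registration, the open layers route exactly $\beta$. A child can therefore read $r$ from the cancellations of open layers logged since its parent's registration. Each log entry is read by at most $KL$ calls. Hence all routings together take $m^{1+o(1)}$ time.

Group sums and live groups are maintained by union-find and a heap. □

### C.4 Recovering the flow

Let $p_e>0$ be the parameter at which a free arc $e$ was freed. Put $l_e=\delta/(2mp_e)$ on these arcs, and $b^\circ=b-\operatorname{div}l$. If $b=0$, the zero flow is optimal, so assume $b\ne0$.

**Lemma C.5.** *There is a flow $z^\circ\ge0$ on the free arcs with $\operatorname{div}z^\circ=b^\circ$ and $z^\circ\le Ql$, where $Q=24m^2X/\delta$.*

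*Proof.* **Lower bounds.** Fix a free arc $e$, and put

$$b'=b-\frac{\delta}{2p_e}\operatorname{div}\mathbf 1_e.$$

Until $e$ is freed, replacing $b$ by $b'$ adds at most $\delta$ to the demand errors in (C.1) and Lemma C.2. Both estimates allow this extra error. The proof of Lemma C.4 therefore applies to this part of the same run, with an integral optimum for $b'$ in place of $y^*$. It shows that $e$ is tight at that optimum.

Add $\delta/(2p_e)$ on $e$ to an optimal flow for $b'$. By complementary slackness, the result is optimal for $b$. Averaging over the free arcs gives an optimal flow $\bar z\ge l$.

**Upper bounds.** In a central state, (C.1) gives $pW\le c^y\cdot x+1\le2m+1$. Every optimal flow thus has $z_e\le6mX/p$ on the arcs that are not free.

The final state is central and has all group sums zero. It satisfies (C.1) for arbitrarily large $p$, so $\bar z$ vanishes on arcs never freed. Every phase but the first starts in a central state. An arc freed in such a phase has $\bar z_e\le12mX/p_e=Ql_e$.

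Obtain $z^\circ$ by removing cycles from $\bar z-l$. For an arc freed in the first phase, acyclicity gives $z^\circ_e\le\|b^\circ\|_1\le6m\delta/p_e\le Ql_e$. □

We now work on the free arcs only. At scale $\Delta$, call an arc *large* if $l_e\ge10m\Delta$, *small* if $l_e<\Delta/(16mQ)$, and *current* otherwise. Contract the large arcs.

We maintain $z\ge0$, zero on small arcs, whose *error* $\|b^\circ-\operatorname{div}z\|_1$ in the contracted graph is at most $\Delta$. Start with $z=0$ and $\Delta=2mQ\max l$.

**If some arc is current.** The restriction of $z^\circ$ to the current arcs has error at most $\Delta/8$. Decompose its difference from $z$ conformally in the contracted graph, and discard the cycles. This gives a change of at most $\Delta$ per current arc that preserves nonnegativity and achieves error $\Delta/8$.

Round the demands, and the bounds on such a change, toward zero to multiples of $\Delta/(100m)$. Minimize the error with (T1), using only the current arcs and their endpoints. Rounding costs at most $\Delta/25$, so the new error is below $\Delta/2$. Halve $\Delta$.

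**If no arc is current.** Stop if no arc is small either. Otherwise lower $\Delta$ to $16mQ$ times the largest small $l_e$. Lemma C.5 shows that the error bound still holds.

Each arc is current for $O(\log m)$ steps, so this pass takes $m^{1+o(1)}$ time.

Finally, route $b^\circ-\operatorname{div}z$ on a maximum spanning forest with respect to $l$. Suppose that a forest arc $e$ became large when the scale fell from $\Delta$ to $\Delta/2$. Each side of its fundamental cut is a union of the components that existed just before. The error was then at most $\Delta/2$, and later steps change each arc by at most $\Delta$ in total. The correction on $e$ therefore has absolute value at most

$$\Delta/2+m\Delta\le5m\Delta\le l_e.$$

Hence $l+z$, with this correction, is nonnegative and routes $b$. It uses only arcs that are tight at $y^*$, so it is optimal.

Any feasible potentials that make all free arcs tight are then optimal. We find them as shortest-path distances from $o$, after adding the reverses of the free arcs with negated costs. This takes one more call to (T1).

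The real input enters the first pass only through group sums. Each $p_e$ is the reciprocal of such a sum times a rational of polynomial size. The scales of the second pass are similar multiples of the numbers $l_e$. On rational input, all numbers therefore have polynomial size. This proves Theorem 3.1. □
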